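# A CHARACTERIZATION OF THE NONDEGENERATE EQUALITY CONSTRAINTS THAT ADMIT A REGULARIZATION IN TWO STAGE STOCHASTIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the second stage of a stochastic program is a parametric equation with several solutions, it is common to replace it by a nearby equation with exactly one solution for each parameter. We determine when this is possible. We assume that the parameter ranges over an open convex set and that the solution sets are nonempty and locally bounded. For nondegenerate equations, which include generic smooth equations and all equations with additive noise, a regularization exists if and only if every solution set is cell-like. For semialgebraic data this means contractible. For piecewise smooth semialgebraic equations of degree ±1 with contractible solution sets, nondegenerate or not, every semialgebraic selection is the limit of a regularization. For piecewise affine variational inequalities on a cube with additive noise, the existence of a regularization is undecidable in each dimension $n\ge7$.

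**Key words.** regularization methods, stochastic equilibrium constraints, sample average approximation, $P_0$-variational inequality, cell-like sets

**AMS subject classifications.** 90C15, 90C31, 90C33, 55M25

## 1. Introduction.

This paper concerns stochastic programs of the form

$$\min_{x\in\mathcal X}\ \mathbb E\,[f(x,y(x,\xi),\xi)],\tag{1}$$

in which $\xi$ is a random vector with support $\Xi$ and $y(x,\xi)\in\mathbb R^n$ is selected from the solutions of $n$ possibly nonsmooth equations

$$H(x,y,\xi)=0.\tag{2}$$

The principal examples are stochastic mathematical programs with equilibrium constraints (SMPECs). There $x$ is the decision of a leader and (2) describes the equilibria of the followers.

To deal with multiple equilibria, Meng and Xu [16] introduced an abstract notion of *regularization*. This is a family of equations

$$R(x,y,\xi,\mu)=0\tag{3}$$

which reduces to (2) at $\mu=0$ and has exactly one solution $\tilde y(x,\xi,\mu)$ for $\mu>0$. They take the limit of $\tilde y$ as the selection in (1) and analyze a sample average approximation (SAA) of the regularized program. They construct a regularization for $P_0$-variational inequalities, and they remark that some equations have none.

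This leaves the scope of the method open. Which equations can be regularized? Which equilibria can a regularization select? In particular, can it select the one preferred by the leader, so that (1) becomes the usual two stage problem

$$\min_{x\in\mathcal X}\ \mathbb E\,[v(x,\xi)],\qquad v(x,\xi):=\min\{f(x,y,\xi):H(x,y,\xi)=0\}\,?\tag{4}$$

Work on regularized and implicit formulations has relied on sufficient conditions, such as the $P_0$-property [9, 10], monotonicity [3], or strong monotonicity [5]. Necessary conditions are known for more restrictive approximations. Gowda and Sznajder [11] proved connectedness results for the solution sets of weakly univalent functions, that is, limits of injective functions. The theorem of Aronszajn, Browder, and Gupta [2] gives cell-like solution sets when the approximating equations are uniquely solvable *for all small right-hand sides*. Neither applies to (3), since $R(x,\cdot,\xi,\mu)$ need not be injective and may depend on $(x,\xi)$ in an arbitrary continuous way. Indeed, for a single parameter value, a perturbation can concentrate the zeros in a compact connected solution set at one point, whatever the shape of that set; compare O'Neill [17]. Any obstruction beyond connectedness has to come from the dependence on the parameter.

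Our main contributions are the following. Throughout, the parameter $(x,\xi)$ ranges over an open convex set, and the solution sets are nonempty and locally bounded.

- A nondegenerate equation has a regularization if and only if all its solution sets are cell-like (Theorem 2.6). For piecewise smooth semialgebraic data, the condition is contractibility, and it is then equivalent to the existence of a regularization with all the properties required in [16, Definition 2.1 and Assumption 3.7].
- If the equation is nondegenerate, the graph of its solution mapping is connected, and some solution set is not cell-like, then continuous functions cannot approximate the solutions to arbitrary accuracy, however they are produced (Theorem 3.3).
- For piecewise smooth semialgebraic equations of degree $\pm1$ with contractible solution sets, every semialgebraic selection is the limit of a regularization (Theorem 4.3). Nondegeneracy is not needed. For continuous semialgebraic $f$ and compact $\mathcal X$ and $\Xi$, a suitable regularized SAA therefore converges to (4) (Theorem 5.1).
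- For piecewise affine variational inequalities with additive noise in dimension $n\ge7$, no algorithm decides whether a regularization exists (Theorem 6.4).

The topological tools are classical. Continuous approximation of mappings with contractible or cell-like values goes back to Mas-Colell [15], Ancel [1], and Kryszewski [12]. Degree-one arguments are standard in the theory of cell-like maps [13], and maps with approximate right inverses appear in [6]. What we add is the equivalence with regularizability, the construction of the regularizations, and the consequences for (1). The construction is an existence proof. We do not claim that it is efficient, or that it satisfies the multiplier bounds used in [16] for the convergence of stationary points.

Section 2 contains the definitions and the main theorem. Necessity is proved in section 3 and sufficiency in section 4. Section 5 treats the SAA, and section 6 treats SMPECs. Two technical proofs are given in the appendix.

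## 2. Preliminaries and the main theorem.

We write $p=(x,\xi)$ and, accordingly, $H(p,y)$ and $f(p,y)$. The parameter $p$ ranges over a nonempty open convex set $P\subset\mathbb R^d$, $d\ge1$, and $H:P\times\mathbb R^n\to\mathbb R^n$ is continuous. Let

$$S(p):=\{y:H(p,y)=0\},\qquad Z:=\{(p,y):H(p,y)=0\},$$

and let $\pi:Z\to P$ be the projection. We use $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, and $\partial H$ for the Clarke generalized Jacobian. Piecewise smooth means piecewise $C^1$. Homology has integer coefficients. *Definable* means definable in a fixed o-minimal expansion of the real field [8]; the reader may substitute "semialgebraic."

The following assumption is in force throughout.

*Assumption* 2.1. The set $S(p)$ is nonempty for every $p\in P$, and $S$ is bounded on compact subsets of $P$.

Thus $\pi$ is proper and $S$ is upper semicontinuous. We fix a continuous function $r$ with $\|y\|\le r(p)-1$ on $Z$. The Brouwer degree of $H(p,\cdot)$ at $0$ on the ball of radius $r(p)$ does not depend on $p$. We denote it by $\deg H$.

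**2.1. Preliminaries.** A nonempty compact set $K\subset\mathbb R^n$ is *cell-like* if each of its neighborhoods $U$ contains a neighborhood $V$ that can be contracted to a point within $U$. We need the following known facts. See [13] and, for the Hurewicz theorem of shape theory that gives part (ii), also [14].

LEMMA 2.2. (i) *Being cell-like is a topological property of $K$. A cell-like set has the Čech cohomology of a point. A compact triangulable set, in particular a compact definable set, is cell-like if and only if it is contractible.*

(ii) *Let $K$ be a nonempty compact subset of a topological manifold. Suppose that every open neighborhood $U$ of $K$ contains a connected open neighborhood $Y$ such that the inclusion $Y\to U$ is trivial on the fundamental group and on $H_j$ for all $j\ge1$. Then $K$ is cell-like.*

**2.2. Regularizations and nondegeneracy.** We prove necessity for a weak notion of regularization and sufficiency for a strong one.

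DEFINITION 2.3. *A continuous function $R:P\times\mathbb R^n\times[0,\mu_0]\to\mathbb R^n$, $\mu_0>0$, is a* weak regularization *of $H$ if $R(\cdot,\cdot,0)=H$ and, for every $\mu>0$, the zero set of $R(\cdot,\cdot,\mu)$ is the graph of a continuous function $\tilde y(\cdot,\mu):P\to\mathbb R^n$. It is a* full regularization *if, in addition:*

(a) *$R$ is piecewise smooth, including at $\mu=0$;*

(b) *for every $(p,y)$, the outer limit as $\mu\downarrow0$ of $\partial R(p,y,\mu)$, with the column for $\mu$ deleted, is contained in $\partial H(p,y)$;*

(c) *for $\mu>0$, the function $\tilde y$ is $C^\infty$, and near its graph $R$ is $C^\infty$ with $\nabla_yR$ nonsingular.*

A full regularization satisfies Definition 2.1 and Assumption 3.7 of [16] on every set $\mathcal X\times\Xi\subset P$. Conversely, after decreasing $\mu_0$, a regularization in the sense of [16] is a weak regularization on every open convex subset of $\mathcal X\times\Xi$.

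DEFINITION 2.4. *The function $H$ is* nondegenerate *if every point of $Z$ has an open neighborhood $O$ and a continuous map $\varphi:O\to\mathbb R^d$ such that $(\varphi,H)$ is a homeomorphism of $O$ onto an open subset of $\mathbb R^{d+n}$.*

In this case $Z$ is a topological manifold of dimension $d$. The condition concerns $(p,y)$ jointly, so it allows a singular Jacobian in $y$ and solution sets of positive dimension.

*Remark* 2.5. Suppose that near each point of $Z$ one can choose $n$ of the $d+n$ variables so that the partial Jacobian of $H$ in these variables exists, is jointly continuous, and is nonsingular. Let $\varphi$ consist of the other variables. Then $(\varphi,H)$ is locally injective, and $H$ is nondegenerate by invariance of domain. This covers:

- every equation with additive noise, $H=G(x,y)-\xi$, with $G$ continuous;
- every $C^1$ equation for which $0$ is a regular value, and hence, by Sard's theorem, $H-q$ for almost every $q\in\mathbb R^n$ if $H$ is $C^\infty$;
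- variational inequality constraints satisfying the linear independence constraint qualification (see section 6).

We say that $H$ *has continuous approximate solutions* if, for every compact $Q\subset P$ and every $\epsilon>0$, there is a continuous $s:Q\to\mathbb R^n$ such that $\operatorname{dist}((p,s(p)),Z)<\epsilon$ for all $p\in Q$.

THEOREM 2.6. *Let Assumption* 2.1 *hold and let $H$ be nondegenerate. The following are equivalent:*

(i) *$H$ has a weak regularization;*

(ii) *$Z$ is connected and $H$ has continuous approximate solutions;*

(iii) *$S(p)$ is cell-like for every $p\in P$.*

*If $H$ is also piecewise smooth and definable, these are further equivalent to each of the following:*

(iv) *$H$ has a full regularization;*

(v) *$S(p)$ is contractible for every $p\in P$.*

The proof is completed in section 4.2. Nondegeneracy cannot be omitted. The function $H=y(y-1)^2$ has two zeros, and $R=y((y-1)^2+\mu)$ is a full regularization of it.

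## 3. Necessary conditions.

In this section we prove the implications (i) ⇒ (ii) ⇒ (iii) of Theorem 2.6.

**3.1. Limits of regularized solutions.** We first show that a regularization of a nondegenerate equation cannot discard any solution.

PROPOSITION 3.1. *Let $H$ be nondegenerate and let $R$ be a weak regularization. Then:*

(i) *for every $z\in Z$, the distance from $z$ to the graph of $\tilde y(\cdot,\mu)$ tends to zero as $\mu\downarrow0$;*

(ii) *$\operatorname{dist}((p,\tilde y(p,\mu)),Z)\to0$ uniformly on compact subsets of $P$;*

(iii) *$Z$ is connected.*

*Proof.* Part (i). For every sufficiently small closed ball $B\subset\mathbb R^n$ centered at $0$, Definition 2.4 gives a continuous map

$$\iota:B\to P\times\mathbb R^n,\qquad \iota(0)=z,\qquad H(\iota(u))=u.\tag{5}$$

For small $\mu$, the map $u\mapsto u-R(\iota(u),\mu)$ sends $B$ into itself. By Brouwer's theorem, $R(\cdot,\cdot,\mu)$ has a zero in $\iota(B)$. The diameter of $\iota(B)$ can be made arbitrarily small.

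Part (ii). It suffices to consider a compact convex set $Q\subset P$ with nonempty interior. For small $\mu$, the function $R(\cdot,\cdot,\mu)$ has no zero on the compact set $\{(p,y):p\in Q,\ \|y\|=r(p)\}$. By part (i), it has a zero with $p\in Q$ and $\|y\|<r(p)$. Since $Q$ is connected, $\|\tilde y(p,\mu)\|<r(p)$ on all of $Q$. By continuity of $R$, every accumulation point of $(p,\tilde y(p,\mu))$ with $p\in Q$ and $\mu\downarrow0$ belongs to $Z$. The claim follows by compactness.

Part (iii). Suppose that $Z$ is the union of two disjoint nonempty closed sets, and choose disjoint open neighborhoods of them. Take a compact convex $Q\subset P$ whose interior meets the projections of both sets. For small $\mu$, the graph of $\tilde y(\cdot,\mu)$ over $Q$ lies in the union of the two neighborhoods by part (ii), and it meets both by part (i). This contradicts the connectedness of the graph. ∎

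COROLLARY 3.2. *Under the assumptions of Proposition* 3.1, *if the functions $\tilde y(\cdot,\mu)$ are equicontinuous at $p$, then $S(p)$ is a singleton.*

*Proof.* Let $y,y'\in S(p)$. By part (i), there are $p_\mu,p'_\mu\to p$ with $\tilde y(p_\mu,\mu)\to y$ and $\tilde y(p'_\mu,\mu)\to y'$. Equicontinuity gives $y=y'$. ∎

Apply this with $x$ as the parameter and $\xi$ fixed. It shows that, in our setting, the uniform Lipschitz hypothesis of [16, Theorem 2.4(ii)] allows multiple solutions only in scenarios for which $H(\cdot,\cdot,\xi)$ is degenerate.

**3.2. The shape of the solution sets.** An approximate solution defines a map from the parameter space into the manifold $Z$. We show that this map has degree one. It therefore carries all the local topology of $Z$, although it is defined on a convex set.

THEOREM 3.3. *Let $H$ be nondegenerate, let $Z$ be connected, and suppose that $H$ has continuous approximate solutions. Then every $S(p)$ is cell-like.*

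*Proof.* Fix $p_0\in P$, let $K:=\pi^{-1}(p_0)$, and let $U$ be an open neighborhood of $K$ in $Z$. Write $B_t$ for the open ball with center $p_0$ and radius $t$. Since $\pi$ is proper, there is $\epsilon>0$ such that $\overline B_{3\epsilon}\subset P$ and $\pi^{-1}(B_{3\epsilon})\subset U$. Put $V:=\pi^{-1}(B_\epsilon)$.

*Step* 1. *A map of degree one.* Since $Z$ is a connected manifold, the relatively compact set $V$ lies in a compact connected set $C\subset Z$. Choose a compact convex $Q\subset P$ whose interior contains $\pi(C)\cup\overline B_{2\epsilon}$. Let

$$\epsilon':=\min\Big\{\epsilon,\ \min_{p\in\pi(C)}\operatorname{dist}(p,\partial Q)\Big\}>0 .$$

The manifold $Z$ is a retract of an open neighborhood in $P\times\mathbb R^n$ [7, Chapter IV, section 8]. Composing $p\mapsto(p,s(p))$, for a sufficiently accurate approximate solution $s$, with the retraction, we obtain a continuous map

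$$\sigma:Q\to Z,\qquad \|\pi(\sigma(p))-p\|<\epsilon'\quad\text{for all }p\in Q.\tag{6}$$

By (6), $\sigma(\partial Q)$ does not meet $C$. Hence the fundamental class of $(Q,\partial Q)$ has an image $\alpha\in H_d(Z,Z\setminus C)$. On $\partial Q$, the linear homotopy between $\pi\circ\sigma$ and the identity avoids $p_0$. Consequently,

$$\pi_*\alpha\ \text{ generates }\ H_d(P,P\setminus\{p_0\})\cong\mathbb Z.\tag{7}$$

The group $H_d(Z,Z\setminus C)$ is the group of continuous sections over $C$ of the orientation bundle with fibers $H_d(Z,Z\setminus\{z\})\cong\mathbb Z$ [7, Chapter VIII, section 3]. Since $C$ is connected, the section $\alpha$ has constant absolute value $k$. Thus $\alpha=0$ if $k=0$, and $\alpha$ is divisible by $k$ otherwise. By (7), $k=1$.

It follows that $\alpha$ orients $V$. With this orientation, the proper map $\sigma:\sigma^{-1}(V)\to V$, whose domain is open in $\mathbb R^d$, has degree one at every point of $V$. In particular it is onto. By (6),

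$$\sigma^{-1}(V)\subset B_{2\epsilon},\qquad V\subset\sigma(B_{2\epsilon})\subset U.\tag{8}$$

*Step* 2. *Connectedness.* By (8), $K$ lies in a connected subset of $U$. As $U$ is arbitrary, $K$ is connected. Let $Y$ be the component of $V$ containing $K$, and let $Y':=\sigma^{-1}(Y)$. By (8), the composition

$$Y'\xrightarrow{\ \sigma\ }Y\hookrightarrow U\tag{9}$$

factors through the ball $B_{2\epsilon}$. It is therefore homotopic to a constant.

*Step* 3. *Homology.* By Poincaré duality, every class in $H_j(Y)$ has the form $a\frown[Y]$, where $a$ is a cohomology class with compact support. Since $\sigma:Y'\to Y$ is proper and has degree one,

$$a\frown[Y]=\sigma_*(\sigma^*a\frown[Y']).$$

Hence $\sigma_*$ is onto. By (9), the map $H_j(Y)\to H_j(U)$ is zero for $j\ge1$.

*Step* 4. *Fundamental group.* Let $\hat Y\to Y$ be the connected covering that corresponds to the kernel of $\pi_1(Y)\to\pi_1(U)$, with the induced orientation. By (9), the restriction of $\sigma$ to each component of $Y'$ lifts to $\hat Y$. The resulting map $\hat\sigma:Y'\to\hat Y$ is proper, so it has the same degree $k'$ at every point of $\hat Y$.

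The degree of $\sigma$ at a point $z\in Y$ is the sum of the degrees of $\hat\sigma$ at the points above $z$. Only finitely many terms are nonzero, because $\sigma^{-1}(z)$ is compact. All terms equal $k'$ and the sum equals one, so the covering has a single sheet. Thus $\pi_1(Y)\to\pi_1(U)$ is trivial.

The conclusion now follows from Lemma 2.2. ∎

## 4. A regularization scheme.

We now assume that all solution sets are cell-like and construct a regularization. Nondegeneracy is assumed only where stated.

**4.1. Two auxiliary results.** The first is a known graph approximation theorem [1, 12]. A proof of the form we need is included in the appendix.

LEMMA 4.1. *Let $B\subset\mathbb R^m$ be open, and let $T:B\rightrightarrows\mathbb R^n$ be upper semicontinuous with cell-like values. Let $\mathcal U$ be an open neighborhood of its graph, and let $C$ be a possibly empty closed subset of $B$. Every continuous selection of $T$ on $C$ extends to a continuous function on $B$ whose graph lies in $\mathcal U$.*

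The second result says that, away from $Z$, the function $H$ is determined up to homotopy by its degree. Put

$$W:=(P\times\mathbb R^n)\setminus Z,\qquad W_\infty:=\{(p,y):\|y\|>r(p)\}.$$

LEMMA 4.2. *Suppose that every $S(p)$ is cell-like.*

(i) *Two continuous maps $W\to\mathbb R^n\setminus\{0\}$ are homotopic if their restrictions to $W_\infty$ are homotopic.*

(ii) *If $H$ is nondegenerate, then $\deg H=\pm1$.*

*Proof.* Let $D:=\{(p,y):\|y\|\le r(p)\}$. The projections of $D$ and $Z$ onto $P$ are proper surjections whose fibers have the Čech cohomology of a point. Apply the Vietoris–Begle theorem to the one-point compactifications. Both projections then induce isomorphisms of Čech cohomology with compact supports, so $\check H^*_c(D,Z)=0$. Duality in the oriented manifold $P\times\mathbb R^n$ gives

$$H_j(W,W_\infty)\cong\check H_c^{\,d+n-j}(D,Z)=0\quad\text{for all }j.\tag{10}$$

Both theorems can be found in [21, Chapter 6, section 9].

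Part (i). For $n=1$, the claim follows because (10) gives a bijection between the components of $W_\infty$ and those of $W$. For $n\ge2$, the sphere $\mathbb S^{n-1}$ is a simple space. The obstructions to extending a homotopy therefore lie in the groups $H^j(W,W_\infty;\pi_j(\mathbb S^{n-1}))$ with constant coefficients [21, Chapter 8]. Here the pair is replaced by a homotopy equivalent CW pair. These groups vanish by (10).

Part (ii). Since $P$ is convex, $W_\infty$ is homotopy equivalent to a large sphere in one fiber. By (10), this sphere generates $\tilde H_{n-1}(W)\cong\mathbb Z$. Hence the homomorphism $\tilde H_{n-1}(W)\to\tilde H_{n-1}(\mathbb R^n\setminus\{0\})$ induced by $H$ is multiplication by $\deg H$. It is onto, because the restriction of the map (5) to $\partial B$ is a cycle in $W$ which $H$ sends to a generator. ∎

**4.2. Construction of the regularization.**

THEOREM 4.3. *Let Assumption* 2.1 *hold, let every $S(p)$ be cell-like, and let $\deg H=\pm1$. Let $P_1\subset P_2\subset\cdots$ be possibly empty closed subsets of $P$, and let $\bar y$ be a selection of $S$ on their union that is continuous on each $P_k$.*

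(i) *There is a weak regularization with property* (c) *of Definition* 2.3 *such that, for all $p\in P$ and $\mu\in(0,\mu_0]$,*

$$\|H(p,\tilde y(p,\mu))\|<\mu,\qquad\|\tilde y(p,\mu)\|<r(p),\tag{11}$$

*and $\tilde y(p,\mu)\to\bar y(p)$ as $\mu\downarrow0$ for every $p\in\bigcup_kP_k$.*

(ii) *If $H$ is piecewise smooth and $\bigcup_kP_k=P$, this regularization is full.*

(iii) *In particular, if $H$ is piecewise smooth, every definable selection of $S$ on $P$ is the pointwise limit of the solutions of a full regularization satisfying* (11).

*Proof.* Part (i). Define

$$\delta(p,y):=\min\big\{1,\ \|H(p,y)\|+\max\{0,\|y\|-r(p)+1\}\big\}.$$

This function is continuous, vanishes exactly on $Z$, and equals one where $\|y\|\ge r(p)$.

*Step* 1. *A path of approximate solutions.* We apply Lemma 4.1 with

$$B=P\times(0,1),\qquad T(p,\nu)=S(p),\qquad\mathcal U=\{(p,\nu,y):\delta(p,y)<\nu/2\},$$

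and $C=\bigcup_kP_k\times(0,1/(k+1)]$. This union is locally finite in $B$. Hence $C$ is closed and $(p,\nu)\mapsto\bar y(p)$ is continuous on it. Let $s_0$ be the resulting extension.

Choose a continuous function $\beta$ on $B$, with $0<\beta(p,\nu)\le\nu$, such that $(p,\nu,y)\in\mathcal U$ whenever $\|y-s_0(p,\nu)\|\le3\beta(p,\nu)$. Let $e$ be a unit vector, and choose a $C^\infty$ function $s$ with $\|s-s_0-2\beta e\|<\beta$. Then

$$\delta(p,s(p,\nu))<\nu/2,\qquad \beta<\|s-s_0\|<3\beta.\tag{12}$$

If $p\in\bigcup_kP_k$, then $s_0(p,\nu)=\bar y(p)$ for small $\nu$, so $s(p,\nu)\to\bar y(p)$. Moreover, for such $p$ and every fixed $y\in\mathbb R^n$,

$$\|y-s(p,\nu)\|>\beta(p,\nu)\quad\text{for all sufficiently small }\nu.\tag{13}$$

For $y=\bar y(p)$ this follows from (12). For other $y$ the left side has a positive limit. We shall arrange that $\tilde y=s$, so that (11) follows from (12).

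*Step* 2. *An equation with a unique solution.* Let $A:=\operatorname{diag}(\deg H,1,\dots,1)$, and define on $W$

$$E(p,y):=A\big(y-s(p,\min\{2\delta(p,y),1/2\})\big).$$

This function has no zero. Indeed, $y=s(p,\nu)$ with $\nu\le2\delta(p,y)$ would contradict (12).

Since $\|s\|<r$, the restriction of $E$ to $W_\infty$ is homotopic to $(p,y)\mapsto Ay$ through maps without zeros. The same holds for $H$ by Hopf's degree theorem. Lemma 4.2(i) therefore gives a homotopy $\Theta_t:W\to\mathbb R^n\setminus\{0\}$ with $\Theta_0=E$ and $\Theta_1=H$.

On $\Omega:=P\times\mathbb R^n\times(0,1/2)$ define

$$\Psi_0(p,y,\mu):=\begin{cases}A(y-s(p,\mu)),&\delta(p,y)\le\mu/2,\\ \Theta_{2\delta(p,y)/\mu-1}(p,y),&\mu/2\le\delta(p,y)\le\mu,\\ H(p,y),&\delta(p,y)\ge\mu.\end{cases}$$

The formulas agree where they overlap, so $\Psi_0$ is continuous. By (12), its zero set is exactly

$$\Gamma:=\{(p,y,\mu)\in\Omega:y=s(p,\mu)\}.$$

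Let $\Omega_0\subset\{\delta<\mu/2\}$ be a closed neighborhood of $\Gamma$ in $\Omega$. The function $\Psi_0$ is $C^\infty$ near $\Omega_0$. Apply Whitney's approximation theorem relative to $\Omega_0$, with the positive continuous tolerance $\frac12\|\Psi_0\|_\infty+\operatorname{dist}(\cdot,\Omega\setminus\Omega_0)$. We obtain a $C^\infty$ function $\Psi$ with

$$\Psi=\Psi_0\ \text{ on }\Omega_0,\qquad\|\Psi-\Psi_0\|_\infty\le\tfrac12\|\Psi_0\|_\infty\ \text{ on }\Omega.\tag{14}$$

Its zero set is again $\Gamma$.

*Step* 3. *Control at $\mu=0$.* The derivatives of $\Psi$ may grow as $\mu\downarrow0$, so we use only a small multiple of it. Choose a $C^\infty$ function $\psi$ on $\Omega$ with $0\le\psi\le\frac12\|\Psi\|_\infty$ that vanishes near $\Gamma$ and is positive wherever $\|y-s(p,\mu)\|>\beta(p,\mu)$.

Next choose a positive $C^\infty$ function $\eta$ on $\Omega$ such that $\eta\Psi$, $\eta\psi$, and their first derivatives are bounded in norm by $\mu^2$. To obtain $\eta$, take a locally finite partition of unity $\{\chi_j\}$ with compact supports. Set $\eta=\sum_jc_j\chi_j$, with $c_j>0$ so small that the $j$th term satisfies these bounds with $2^{-j}\mu^2$. Extended by zero to $\mu\le0$, the functions $\eta\Psi$ and $\eta\psi$ are $C^1$.

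Let $[u]_t$ denote the projection of $u\in\mathbb R^n$ onto $[-t,t]^n$. For $0\le\mu\le\mu_0:=1/4$, define

$$R:=\big(H-[H]_\mu\big)+[H]_{\eta\psi}+\eta\Psi.\tag{15}$$

This function is continuous and equals $H$ at $\mu=0$. We determine its zeros for $\mu>0$.

If $\|H\|_\infty>\mu$, then $\Psi_0=H$. Choose $i$ with $|H_i|=\|H\|_\infty$. By (14), $\Psi_i$ has the sign of $H_i$. None of the three terms of $R_i$ has the opposite sign, and the first is nonzero. Thus $R\ne0$.

If $\|H\|_\infty\le\mu$, then

$$\|R-\eta\Psi\|_\infty\le\eta\psi\le\tfrac12\|\eta\Psi\|_\infty .$$

In this case $R=0$ if and only if $\Psi=0$.

Since $\|H\|<\mu/2$ on $\Gamma$, the unique solution is $\tilde y=s$. Near $\Gamma$ we have $R=\eta A(y-s)$. This is $C^\infty$, and its Jacobian in $y$ equals $\eta A$ on $\Gamma$. Part (i) is proved.

Part (ii). Formula (15) is built from $H$ and $C^1$ functions by sums, differences, minima, and maxima. Hence $R$ is piecewise smooth.

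To verify property (b), fix $(p,y)$. For small $\mu$, we have $\psi(p,y,\mu)>0$ by (13), and every nonzero component of $H(p,y)$ exceeds $\mu$ in absolute value. In a neighborhood of $(p,y,\mu)$ it follows that

$$R_i=H_i+\theta_i\,(\eta\psi-\mu)+\eta\Psi_i,\qquad i=1,\dots,n,$$

with the constants $\theta_i:=\operatorname{sign}H_i(p,y)\in\{-1,0,1\}$. Thus $R-H$ is $C^1$ there, and its derivative in $(p,y)$ is $O(\mu^2)$. This implies (b).

Part (iii). By cell decomposition [8], $P$ is a finite disjoint union of locally closed sets on each of which the definable selection is continuous. Exhaust each of these sets by an increasing sequence of compact sets, and let $P_k$ be the union of the $k$th terms. The selection is continuous on $P_k$, so parts (i) and (ii) apply. ∎

*Proof of Theorem* 2.6. Proposition 3.1 gives (i) ⇒ (ii), and Theorem 3.3 gives (ii) ⇒ (iii). Under (iii), Lemma 4.2(ii) shows that $\deg H=\pm1$, and Theorem 4.3(i) with empty sets $P_k$ gives (i).

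Now let $H$ be piecewise smooth and definable. Then (iii) and (v) are equivalent by Lemma 2.2(i). Since $S$ has a definable selection [8], Theorem 4.3(iii) gives (iii) ⇒ (iv). Finally, (iv) ⇒ (i) holds by definition. ∎

*Remark* 4.4. Suppose that all solution sets are cell-like and $\deg H=\pm1$. Fix a Borel probability measure on $P$. By Lusin's theorem and Theorem 4.3(i), every Borel selection is almost surely the limit of the solutions of some weak regularization. Being obtained by regularization is thus no restriction on a selection.

*Remark* 4.5. Let $G:\mathbb R^n\to\mathbb R^n$ be continuous, proper, and onto, and let $H=G(y)-\xi$ with $\xi\in\mathbb R^n$. A proper self-map of $\mathbb R^n$ with cell-like fibers is a uniform limit of homeomorphisms, by Siebenmann [20] and, for $n=4$, Quinn [18]. By Theorem 2.6, the existence of a weak regularization therefore forces $G$ to be weakly univalent, although no injectivity is required of $R$.

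## 5. Sample average approximations.

Let $\mathcal X$ and $\Xi$ be nonempty compact sets with $\mathcal X\times\Xi\subset P$. For an independent, identically distributed sample $\xi^1,\xi^2,\dots$ and numbers $\mu_N\in(0,\mu_0]$, the regularized SAA program is

$$\min_{x\in\mathcal X}\ \vartheta_N(x):=\frac1N\sum_{i=1}^Nf\big(x,\tilde y(x,\xi^i,\mu_N),\xi^i\big).\tag{16}$$

For a suitable regularization, its limit is the two stage problem (4).

THEOREM 5.1. *Let Assumption* 2.1 *hold. Let $H$ be piecewise smooth and definable, with contractible solution sets and $\deg H=\pm1$. Let $f$ be continuous and definable. There is a full regularization, independent of the distribution of $\xi$ on $\Xi$, with the following property. For every sequence $\mu_N\to0$, with probability one, the optimal values of* (16) *converge to that of* (4), *and every accumulation point of global minimizers of* (16) *solves* (4).

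*Proof.* By definable choice, there is a definable selection $\bar y$ with $f(p,\bar y(p))=v(p)$. Take the regularization given by Theorem 4.3(iii). Put $g(p,\mu):=f(p,\tilde y(p,\mu))$ for $\mu>0$, and $g(p,0):=v(p)$.

Let $p_k\to p$ and $\mu_k\downarrow0$. By (11), the sequence $\tilde y(p_k,\mu_k)$ is bounded and its accumulation points belong to $S(p)$. The same is true of $\bar y(p_k)$. Hence $g$ is bounded and lower semicontinuous on $\mathcal X\times\Xi\times[0,\mu_0]$. In particular, $\vartheta(x):=\mathbb E[v(x,\xi)]$ is lower semicontinuous and has a minimizer $x^*\in\mathcal X$.

With probability one, the empirical measures converge weakly to the law of $\xi$. On this event, let $x_N\to x$ along a subsequence. Apply the portmanteau theorem to the products of the empirical measures with the point masses at $(x_N,\mu_N)$. Along the subsequence we obtain

$$\liminf_N\vartheta_N(x_N)\ge\vartheta(x).\tag{17}$$

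On the other hand, the bounded measurable functions $\sup_{0<\mu\le\mu_0/k}g(x^*,\xi,\mu)$ decrease to $v(x^*,\xi)$ as $k\to\infty$. The strong law of large numbers for each $k$, followed by dominated convergence, gives

$$\limsup_N\vartheta_N(x^*)\le\vartheta(x^*)\tag{18}$$

with probability one. Both assertions follow from (17), (18), and the compactness of $\mathcal X$. ∎

## 6. Applications to SMPECs.

**6.1. Variational inequality constraints.** Let $\Upsilon=[a,b]\subset\mathbb R^n$ be a bounded box with nonempty interior, and let $F$ be continuous. Consider the variational inequality (VI)

$$y\in\Upsilon,\qquad F(p,y)^T(u-y)\ge0\quad\forall u\in\Upsilon,\tag{19}$$

and its normal equation

$$H(p,z):=F(p,\Pi_\Upsilon(z))+z-\Pi_\Upsilon(z)=0,\tag{20}$$

where $\Pi_\Upsilon$ is the Euclidean projection. This projection maps the solutions of (20) homeomorphically onto those of (19). The difference $H(p,z)-z$ is bounded when $p$ stays in a compact set. Hence $\deg H=1$ and Assumption 2.1 holds.

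By Remark 2.5, $H$ is nondegenerate if the noise enters $F$ additively. More generally, let $F$ be $C^1$. At a zero of $H$, let $I$ be the set of indices with $a_i<z_i<b_i$, and let $J$ be the set with $z_i\in\{a_i,b_i\}$. Locally, $H$ is $C^1$ in all variables except $z_J$. Its Jacobian in these variables has full row rank exactly when $\nabla_{(p,y_I)}F_{I\cup J}$ does. This is the usual linear independence constraint qualification for the equilibrium constraints, whose genericity is studied in [19].

The next result identifies the role of the $P_0$-property: it is the condition under which a regularization exists whatever the box.

COROLLARY 6.1. (i) *If $F(p,\cdot)$ is a $P_0$-function on $\Upsilon$ for every $p$, then all solution sets of* (20) *are cell-like. Theorem* 4.3 *thus applies for any continuous dependence of $F$ on $p$.*

(ii) *Let $F(\xi,y)=G(y)-\xi$, where $\xi\in\mathbb R^n$ and $G:\mathbb R^n\to\mathbb R^n$ is $C^1$. Then* (20) *has a weak regularization for every bounded box if and only if $G$ is a $P_0$-function.*

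*Proof.* Part (i). Fix $p$ and consider the nondegenerate equation $H(p,z)-q=0$ with parameter $q\in\mathbb R^n$. The function $H(p,z)-q+\mu\Pi_\Upsilon(z)$ is the normal map of the $P$-function $y\mapsto F(p,y)-q+\mu y$. It has a unique zero [10]. This zero is locally bounded and has a closed graph as a function of $q$, so it is continuous. We thus have a weak regularization, and Theorem 2.6 applies.

Part (ii). Sufficiency was just shown. Conversely, suppose that $G$ is not a $P_0$-function. Then $\det\nabla G(y)_{II}<0$ for some $y$ and some index set $I$ [10, section 3.5]. Choose a box with $a_i<y_i<b_i$ for $i\in I$ and $a_i=y_i$ otherwise. Set $z_i=y_i$ for $i\in I$ and $z_i=y_i-1$ otherwise, and choose $\xi$ so that $H(\xi,z)=0$.

The Jacobian determinant of $H(\xi,\cdot)$ at $z$ equals the negative minor, so $z$ is an isolated zero of index $-1$. If a weak regularization existed, the solution set would be connected by Theorem 2.6 and hence equal to $\{z\}$. This contradicts $\deg H=1$. ∎

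Part (i) can also be deduced from the theorem in [2].

**6.2. Recognizing regularizable constraints.** We now show that the topological criterion cannot be replaced by a decidable test, even for problems of the form

$$\Upsilon=[0,1]^n,\qquad F(\xi,y)=(0,\dots,0,h(y))^T-\xi,\qquad\xi\in\mathbb R^n.\tag{21}$$

A set is called *acyclic* if its reduced homology vanishes.

PROPOSITION 6.2. *Let $K\subset\mathbb R^n$ be a finite connected simplicial complex with rational vertices and $\dim K\le n-2$. One can compute a continuous piecewise affine function $h$ with rational data such that the VI given by* (21) *has the following properties:*

(i) *the solution is unique for almost every $\xi$, and every solution set is connected;*

(ii) *the solution set for $\xi=0$ is homotopy equivalent to $K$;*

(iii) *if $K$ is acyclic, then every solution set is acyclic;*

(iv) *if $K$ is contractible and $\dim K\le n-3$, then every solution set is contractible.*

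The proof is given in the appendix.

*Example* 6.3. Take $n=3$ and let $K$ be the boundary of a triangle. The resulting VI has connected solution sets, and its solution is almost surely unique if $\xi$ has a density. Nevertheless, it has no weak regularization by Theorem 2.6.

Here $Z$ is connected, being the graph of a continuous function of $z$, and $\operatorname{dist}((\xi,z),Z)\le\|H(\xi,z)\|$. Theorem 3.3 therefore gives a compact set $Q$ and a number $\epsilon>0$ such that

$$\max_{\xi\in Q}\|H(\xi,s(\xi))\|\ge\epsilon\quad\text{for every continuous }s:Q\to\mathbb R^n.$$

For $n=5$, let $K$ be an acyclic two-dimensional complex that is not simply connected, such as a spine of the punctured Poincaré homology sphere. The same conclusions hold, although all solution sets are now acyclic. ∎

THEOREM 6.4. *Fix $n\ge7$. No algorithm decides, given a continuous piecewise affine function $h$ with rational data, whether the normal equation of* (21) *has a weak regularization. The same is true for full regularizations.*

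*Proof.* By a theorem of S. P. Novikov [22, section 10] (see also [4]), there is a computable sequence of finite presentations of groups $G_k$ with $H_1(G_k)=H_2(G_k)=0$ such that no algorithm decides, given $k$, whether $G_k$ is trivial.

Let $X_k$ be a triangulated presentation complex of $G_k$. Then $H_1(X_k)=0$ and $H_2(X_k)$ is free. Since $H_2(G_k)=0$, Hopf's exact sequence shows that every class in $H_2(X_k)$ is represented by a map of the 2-sphere. An exhaustive search therefore finds simplicial maps of triangulated 2-spheres that represent a basis. Attaching their simplicial mapping cones gives an acyclic complex $K_k$ of dimension at most three with fundamental group $G_k$. By the Hurewicz and Whitehead theorems, $K_k$ is contractible if and only if $G_k$ is trivial.

Embed $K_k$ in $\mathbb R^n$ by placing its vertices at rational points of the moment curve, and apply Proposition 6.2. All solution sets of the resulting VI are contractible if and only if $G_k$ is trivial. Its normal equation is piecewise affine and nondegenerate. By Theorem 2.6, it has a weak regularization, or equivalently a full one, if and only if $G_k$ is trivial. ∎

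## Appendix.

*Proof of Lemma* 4.1. We construct open neighborhoods $\mathcal U=\mathcal U_m\supset\cdots\supset\mathcal U_0$ of the graph of $T$. Suppose that $\mathcal U_k$ is given, $k\ge1$. Each $b\in B$ has a neighborhood $O_b$ and open sets $V_b\subset U_b\subset\mathbb R^n$ such that $T(O_b)\subset V_b$, $O_b\times U_b\subset\mathcal U_k$, and $V_b$ contracts to a point in $U_b$. Choose a locally finite family of closed sets $C_j\subset O_{b_j}$ whose interiors cover $B$, and put

$$\mathcal U_{k-1}:=\{(b,y):y\in V_{b_j}\ \text{for every }j\text{ with }b\in C_j\}.$$

This set is open, contains the graph of $T$, and is contained in $\mathcal U_k$. If a $k$-simplex lies in some $C_j$, then a map on its boundary with graph in $\mathcal U_{k-1}$ takes values in $V_{b_j}$. It therefore extends over the simplex with values in $U_{b_j}$, and hence with graph in $\mathcal U_k$.

Extend the given selection to a continuous function $t$ on $B$ by Tietze's theorem. Over some open set $O\supset C$, the graph of $t$ lies in $\mathcal U_0$. Take a locally finite triangulation of $B$ so fine that each simplex lies in a member of each of the $m$ covers above, and each simplex meeting $C$ lies in $O$.

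Use $t$ on the simplices that meet $C$ and on their faces. At every remaining vertex $b$, choose a point of $T(b)$. Extend over the remaining $k$-simplices for $k=1,\dots,m$, keeping the graph in $\mathcal U_k$ at stage $k$. ∎

*Proof of Proposition* 6.2. After a rational affine change of coordinates, we may assume that $K\subset\Upsilon$ and that $K$ meets $\partial\Upsilon$ in exactly one vertex, which lies in the relative interior of the facet $\{y_n=0\}$. Let $L$ be the union of $K$ and this facet. Then $L\simeq K$, where $\simeq$ denotes homotopy equivalence.

Triangulate $\Upsilon$ so that $L$ and all faces of $\Upsilon$ are subcomplexes, and subdivide barycentrically. Let $h$ be affine on each simplex, zero at the vertices in $L$, and one at all other vertices. These operations are effective. We have $0\le h\le1$, $h^{-1}(0)=L$, and $h=1$ on the facet $\{y_n=1\}$.

Given $\xi$, let $\Phi$ be the face of $[0,1]^{n-1}$ on which $\sum_{i<n}\xi_iy_i$ is maximal, and put $C:=\Phi\times[0,1]$. The solution set of the VI is

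$$\Phi\times\{0\}\ \text{ if }\xi_n<0,\qquad C\cap\{h=\xi_n\}\ \text{ if }0\le\xi_n\le1,\qquad\Phi\times\{1\}\ \text{ if }\xi_n>1.$$

For $\xi=0$ it equals $L$, which proves (ii).

Put $C_0:=C\cap\{h<1\}$ and $C_1:=C\setminus L$. Each simplex is the join of its faces on which $h=0$ and $h=1$. Moving along the join segments gives deformation retractions of $C_0$ onto the level $0$, of $C_1$ onto the level $1$, and of $C_0\cap C_1=C_0\setminus L$ onto any intermediate level. These three sets are open in $C$. They are therefore manifolds with boundary, each homotopy equivalent to its intersection with the relative interior of $C$.

Suppose first that $\Phi$ is a proper face. Then $C\cap L=\Phi\times\{0\}$ lies in the relative boundary of $C$. Hence $C_1\simeq C$ and $C_0\cap C_1\simeq C_0\simeq\Phi$, so all levels are contractible. For almost every $\xi$, the face $\Phi$ is a vertex and $\xi_n\notin\{0,1\}$. The solution set is then finite and contractible, that is, a singleton.

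It remains to treat $C=\Upsilon$. Here

$$C_0\simeq K,\qquad C_1\simeq(\operatorname{int}\Upsilon)\setminus K,\qquad C_0\cap C_1\simeq(\operatorname{int}C_0)\setminus K.$$

Removing a closed polyhedron of codimension at least two from a connected open set leaves it connected. This completes the proof of (i).

Collapsing $\partial\Upsilon$ to a point embeds $K$ in $\mathbb S^n$ with complement $(\operatorname{int}\Upsilon)\setminus K$. If $K$ is acyclic, then $C_1$ is acyclic by Alexander duality. The Mayer–Vietoris sequence of $\Upsilon=C_0\cup C_1$ then shows that $C_0\cap C_1$ is acyclic. This proves (iii).

Finally, by general position, removing a closed polyhedron of codimension at least three does not change the fundamental group. Under the hypotheses of (iv), all levels are therefore simply connected and acyclic. Being polyhedra, they are contractible. ∎
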